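# Nonlinear Codebooks Can Halve the Redundancy in Coherent Network Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given set of linear local encoding kernels, the refined Hamming and Singleton bounds limit the size of every codebook, while the Varshamov bound guarantees a linear codebook that may have twice as much redundancy. We show that this gap can be the true cost of linearity. For every fixed $\tau\ge1$, we construct multicast networks with unit-capacity edges, smallest maximum flow $r\to\infty$ and $O(r\log^4 r)$ edges, on which the largest binary code correcting $\tau$ errors has $2^r/r^{\tau+o(1)}$ codewords. This matches the Hamming bound and is reached with linear kernels and a nonlinear codebook. With a linear codebook, the largest size is $2^r/r^{2\tau+o(1)}$, even when the scalar binary linear kernels are chosen freely. This matches the Varshamov bound. A second construction applies to large $\tau$ and to every field whose size is at least a sufficiently large power of $\tau$. It gives a single-sink network with maximum flow $O(\tau)$ and a fixed set of kernels, for which a nonlinear codebook has redundancy at most $(2+\epsilon)\tau$, close to the Singleton bound, and every linear codebook needs more than $(4-\epsilon)\tau$.

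**Index Terms:** Network error correction, network coding, Hamming bound, Singleton bound, Varshamov bound, nonlinear codes.

## I. Introduction

Network coding allows the nodes of a network to combine the symbols they receive. For multicast over error-free links, Ahlswede *et al.* [1] proved that it attains the max-flow bound, and Li, Yeung and Cai [2] proved that linear operations are enough. This paper studies what linearity costs when the links make errors.

### A. Network Error Correction

Cai and Yeung [3], [4] carried the Hamming, Singleton and Gilbert–Varshamov bounds over to networks. Yang, Yeung and Ngai [5] refined these bounds for a given set of linear local encoding kernels. In their framework the codebook at the source need not be a subspace. They proved a Gilbert bound for arbitrary codebooks and a Varshamov bound for linear codebooks, and the two guarantee the same size. They also showed that, over a large enough field, a linear codebook attains the refined Singleton bound, which was obtained independently by Zhang [6]. Much later work concerns how large the field must be [7]–[9].

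Over smaller fields, a gap separates the upper bounds from the Varshamov bound. Take the binary field, a fixed number $\tau$ of errors, and a network with maximum flow $r$ and $r^{1+o(1)}$ edges. The gap is then essentially that between $\tau\log r$ and $2\tau\log r$ redundant bits.

On $r$ parallel edges, linear codes close this gap. Binary BCH codes come within $O(1)$ bits of the Hamming bound [10], so nonlinear binary codes can save only a bounded number of bits. For $q>2$, Yekhanin [11] recently showed that nonlinear codes of distance four have a smaller leading redundancy coefficient than any linear code.

In networks, linear codes are known to be insufficient for non-multicast demands [12], [13], for links of unequal capacities [14], and for errors confined to a prescribed set of edges [15]. The better codes in those examples use nonlinear operations at intermediate nodes. Closer to our question are the separations between linear and general zero-error codes in [16], [17], which concern powers of a fixed Cayley graph. We know of no earlier example in which the Hamming bound is tight for general codes and the Varshamov bound, at twice the redundancy, is tight for linear codes.

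### B. Paper Outline

We give such an example in the standard model, with one source, unit-capacity edges, and errors allowed on every edge.

Our main result, Theorem 5, concerns binary codes and fixed $\tau$. We construct networks on which a nonlinear codebook with linear kernels has redundancy $(\tau+o(1))\log r$. A linear codebook needs $(2\tau+o(1))\log r$, whichever binary linear kernels are used. Hence the leading term of the Varshamov bound cannot be improved in general, even by optimizing the kernels. The factor two is the largest possible for networks with $r^{1+o(1)}$ edges and $r^{o(1)}$ sink nodes.

Theorem 7 concerns large fields and given kernels. It shows a factor arbitrarily close to two when $\tau$ is proportional to the maximum flow. There the nonlinear codebook nearly meets the refined Singleton bound.

Both constructions start from a BCH or Reed–Solomon code and hide a few of its parity checks behind noise. A nonlinear codebook can still use the hidden checks. A subspace cannot, and it loses the whole advantage of the algebraic code over the Varshamov bound.

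The nonlinear ingredients come from earlier work. Over the binary field they are Hamming balls of nearly half radius, the finite-field form [18] of Ruzsa's niveau sets [19]. Over large fields they are intervals, as in [17]. Using extra sink nodes to constrain the kernels is a standard device; see, for example, [12].

Section II states the problem and the known bounds. Section III gives the common construction. Sections IV and V treat the binary field and large fields, and Section VI lists some remaining questions.

## II. The Codebook Problem

### A. Problem Formulation

We use the model of [5]. Let $\mathbb F$ be a field with $q$ elements. A multicast network is a directed acyclic graph with edge set $\mathcal E$, source node $s$ and set of sink nodes $\mathcal T$. Parallel edges are allowed. Each edge is used once and carries one element of $\mathbb F$. Let $\mathrm I(t)$ be the set of edges entering $t$, let $n_s$ be the number of edges leaving $s$, and let
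$$r=\min_{t\in\mathcal T}\mathrm{maxflow}(s,t).$$

The source sends a word $\mathbf x$ of a codebook $\mathcal C\subset\mathbb F^{n_s}$. Every other node sends linear combinations of its inputs, whose coefficients are the *local encoding kernels*. If the error vector $\mathbf z\in\mathbb F^{\mathcal E}$ is added on the edges, sink node $t$ receives $\mathbf x\mathbf F_{s,t}+\mathbf z\mathbf F_t$, where the two matrices depend only on the kernels. With $w_H$ denoting Hamming weight, put
$$\Phi_t(c)=\{\mathbf z\mathbf F_t:w_H(\mathbf z)\le c\}.$$

A code is *$\tau$-error-correcting* if every sink node can determine $\mathbf x$ whenever $w_H(\mathbf z)\le\tau$. For linear kernels this means that
$$(\mathbf x-\mathbf x')\mathbf F_{s,t}\notin\Phi_t(2\tau)\qquad\text{for all }t\in\mathcal T\text{ and all distinct }\mathbf x,\mathbf x'\in\mathcal C. \tag{1}$$
The *redundancy* of the code is $r-\log_q|\mathcal C|$. The codebook is *linear* if it is a subspace.

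Logarithms without a subscript are to base 2, and $[n]=\{1,\dots,n\}$. The *density* of a subset of a finite vector space is its size divided by the size of the space.

### B. Existing Results

**Theorem 1** ([5, Sec. III]). *Fix the kernels and let $r_t=\operatorname{rank}\mathbf F_{s,t}$.*

1. *Every $\tau$-error-correcting codebook with at least two words satisfies, for each sink node $t$, the refined Hamming and Singleton bounds*
$$|\mathcal C|\le\frac{q^{r_t}}{\sum_{i=0}^{\tau}\binom{r_t}{i}(q-1)^i},\qquad |\mathcal C|\le q^{r_t-2\tau}.$$
*If $r_t=|\mathrm I(t)|$, it also satisfies the sphere-packing bound $|\mathcal C|\le q^{r_t}/|\Phi_t(\tau)|$.*

2. *(Varshamov bound) Some linear $\tau$-error-correcting codebook satisfies*
$$|\mathcal C|\ge\Big(\sum_{t\in\mathcal T}q^{-r_t}|\Phi_t(2\tau)|\Big)^{-1}. \tag{2}$$

In [5] the last bound is stated as $|\mathcal C|\ge q^{n_s}/|\bigcup_t\{\mathbf x:\mathbf x\mathbf F_{s,t}\in\Phi_t(2\tau)\}|$. This implies (2), because a vector has at most $q^{n_s-r_t}$ preimages under $\mathbf F_{s,t}$.

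These bounds limit the possible cost of linearity.

**Lemma 2.** *Fix the kernels. Let $\rho$ and $\rho_{\rm lin}$ be the least redundancies of arbitrary and of linear $\tau$-error-correcting codebooks.*

1. *If there is one sink node $t$ and $r_t=|\mathrm I(t)|$, then $\rho_{\rm lin}\le2\rho$.*
2. *If $q=2$, $\tau\ge1$ is fixed, $r\to\infty$, $|\mathcal E|\le r^{1+o(1)}$ and $|\mathcal T|\le r^{o(1)}$, then $\rho_{\rm lin}\le(2+o(1))\rho$.*

*Proof.* In the first case,
$$q^{\rho_{\rm lin}}\le|\Phi_t(2\tau)|\le|\Phi_t(\tau)|^2\le q^{2\rho}.$$
In the second case let $r_0=\min_t r_t\le r$. Since $|\Phi_t(2\tau)|\le(|\mathcal E|+1)^{2\tau}$, inequality (2) gives
$$\rho_{\rm lin}\le r-r_0+(2\tau+o(1))\log r.$$
If $r_0\ge r/2$, the refined Hamming bound gives $\rho\ge r-r_0+\tau\log r-O(1)$. Otherwise $\rho\ge r-r_0>r/2$. Either inequality yields the claim. ∎

## III. Hiding Parity Checks from Linear Codebooks

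In this section we construct vectors $\mathbf g_e$, which will later be the effects of single errors at a sink node.

### A. The Construction

Fix a $c\times n$ matrix $\mathbf U$ over $\mathbb F$ and a family $\mathcal D$ of subsets of $[n]$.

**Definition 1.** A nonempty set $A\subset\mathbb F^n$ *avoids* $(\mathbf U,\mathcal D)$ if the following holds. For all $\mathbf x\in A-A$, all nonzero $\mathbf b\in\mathbb F^c$ and all $D_1,\dots,D_{2\tau}\in\mathcal D$, the vectors $\mathbf x$ and $\mathbf b\mathbf U$ differ in some coordinate outside $D_1\cup\dots\cup D_{2\tau}$.

Let $(\mathbf a_e,\mathbf b_e)\in\mathbb F^m\times\mathbb F^c$, $e\in\mathcal N$, be vectors of which any $2\tau$ are linearly independent. Independently for each $e$, choose a *type* $\Theta_e\in\mathcal D$, either fixed or random. Then choose $\mathbf n_e$ uniformly among the vectors of $\mathbb F^n$ supported in $\Theta_e$. Define
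$$\mathbf g_e=(\mathbf a_e,\ \mathbf b_e\mathbf U+\mathbf n_e)\in\mathbb F^{m+n}. \tag{3}$$
For $\mathbf z\in\mathbb F^{\mathcal N}$ write $\mathbf g(\mathbf z)=\sum_e z_e\mathbf g_e$, and define $\mathbf a(\mathbf z)$ and $\mathbf b(\mathbf z)$ in the same way.

**Lemma 3.** *Suppose that $A$ avoids $(\mathbf U,\mathcal D)$, and let $X_0=\{\mathbf 0\}\times A$. For every outcome of the random choices, $1\le w_H(\mathbf z)\le2\tau$ implies $\mathbf g(\mathbf z)\notin X_0-X_0$. In particular, it implies $\mathbf g(\mathbf z)\ne\mathbf 0$.*

*Proof.* If $\mathbf a(\mathbf z)\ne\mathbf 0$ there is nothing to prove. Otherwise $\mathbf b(\mathbf z)\ne\mathbf 0$ by linear independence. The last $n$ coordinates of $\mathbf g(\mathbf z)$ agree with $\mathbf b(\mathbf z)\mathbf U$ outside a union of at most $2\tau$ types. Hence they do not form an element of $A-A$. ∎

The next property rules out linear codebooks of redundancy at most $k$.

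**Definition 2.** A set $B\subset\mathcal N$ is *$k$-blocking* if, for every linear map $H:\mathbb F^{m+n}\to\mathbb F^k$, some $\mathbf z$ supported in $B$ satisfies $1\le w_H(\mathbf z)\le2\tau$ and $H(\mathbf g(\mathbf z))=\mathbf 0$.

### B. A Second Moment Estimate

Fix a linear map $H:\mathbb F^{m+n}\to\mathbb F^k$. Let $V=H(\{\mathbf 0\}\times\mathbb F^n)$ and $v=\dim V$. Choose $Y\subset[n]$ with $|Y|=v$ such that the images of the corresponding unit vectors of $\{\mathbf 0\}\times\mathbb F^n$ form a basis of $V$. Put
$$\Sigma=\{\mathbf a\in\mathbb F^m:H(\mathbf a,\mathbf 0)\in V\},\qquad\kappa=m-\dim\Sigma.$$
Then
$$\kappa+v=\operatorname{rank}H\le k. \tag{4}$$

Let $P_1,\dots,P_{2\tau}$ be disjoint subsets of $\mathcal N$, which we call *pools*. Let $D_1,\dots,D_{2\tau}\in\mathcal D$ cover $Y$. Let $Z$ be the set of all $\mathbf z$ that have exactly one nonzero entry in each pool, have no other nonzero entry, and satisfy $\mathbf a(\mathbf z)\in\Sigma$.

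For $\mathbf z,\mathbf z'\in Z$ we define two numbers:

- $\sigma$ is the size of the intersection of their supports;
- $\gamma$ is the number of $y\in Y$ for which the restrictions of $\mathbf z$ and $\mathbf z'$ to $\bigcup_{i:\,y\in D_i}P_i$ are proportional.

**Lemma 4.** *Suppose that $Z\neq\emptyset$, and that $\Pr[\Theta_e=D_i]=p>0$ for all $i$ and all $e\in P_i$. Then*
$$\Pr\big[H(\mathbf g(\mathbf z))=\mathbf 0\text{ for some }\mathbf z\in Z\big]\ge\frac1{\mathbb E[p^{-\sigma}q^{\gamma}]},$$
*where the expectation is over independent uniform $\mathbf z,\mathbf z'\in Z$.*

*Proof.* Let $E_{\mathbf z}$ be the event that $H(\mathbf g(\mathbf z))=\mathbf 0$ and that, for each $i$, the element of $P_i$ in the support of $\mathbf z$ has type $D_i$. Condition on all the types and on all noise entries outside $Y$.

Since $\mathbf a(\mathbf z)\in\Sigma$, the vector $H(\mathbf g(\mathbf z))$ lies in $V$. Its $y$th coordinate in the chosen basis is a constant plus $\sum_e z_en_{e,y}$. When the types are as required, this sum is a nonzero linear form in independent uniform variables. Its coefficient vector is the restriction of $\mathbf z$ to $\bigcup_{i:\,y\in D_i}P_i$. Different $y$ involve disjoint sets of variables. Therefore
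$$\Pr[E_{\mathbf z}]=p^{2\tau}q^{-v}.$$

For a pair $\mathbf z,\mathbf z'$, the types are as required with probability $p^{4\tau-\sigma}$. The two linear forms belonging to $y$ are linearly independent for all but $\gamma$ values of $y$. Therefore
$$\Pr[E_{\mathbf z}\cap E_{\mathbf z'}]\le p^{4\tau-\sigma}q^{-2v+\gamma}.$$
Let $N$ count the events $E_{\mathbf z}$ that occur. The lemma follows from $\Pr[N>0]\ge(\mathbb EN)^2/\mathbb E[N^2]$. ∎

## IV. Tightness of the Hamming and Varshamov Bounds for Binary Codes

Throughout this section $q=2$ and $\tau\ge1$ is fixed. Implied constants depend only on $\tau$.

**Theorem 5.** *For every sufficiently large integer $\ell$, there is a multicast network with $r=\Theta(2^\ell)$, $|\mathcal T|=O(\ell^4)$ and $|\mathcal E|=O(r\ell^4)$ that has the following properties, where $\lambda=\ell^{2/3}\log\ell$.*

1. *Some binary $\tau$-error-correcting code with linear kernels has redundancy at most $\tau\log r+O(\lambda)$. No binary $\tau$-error-correcting code has redundancy below $\tau\log r-O(1)$, even with nonlinear operations at the nodes.*
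2. *For every choice of binary linear kernels, every linear $\tau$-error-correcting codebook has redundancy at least $2\tau\log r-O(\lambda)$. For a suitable choice, the Varshamov bound gives one with redundancy at most $2\tau\log r+O(\log\ell)$.*

**Remark:** Since $\lambda=o(\log r)$, the two optimal code sizes are $2^r/r^{\tau+o(1)}$ and $2^r/r^{2\tau+o(1)}$. The ratio of the redundancies meets the limit in part 2 of Lemma 2.

We first construct the vectors $\mathbf g_e$, and then a network that realizes them.

### A. Blocking Sets from BCH Codes

**Lemma 6.** *There is a constant $C_0$ such that the following holds for all large $\ell$, with $k=2\tau\ell-\lceil C_0\lambda\rceil$. There exist $n'\le\ell^3$, vectors $\mathbf g_e\in\mathbb F_2^{n'}$ indexed by a set $\mathcal N$ of size $2^\ell-1$, and a set $X_0\subset\mathbb F_2^{n'}$ such that:*

1. *$X_0$ has density at least $2^{-\tau\ell-O(\lambda)}$, and $\mathbf g(\mathbf z)\notin X_0-X_0$ whenever $1\le w_H(\mathbf z)\le2\tau$;*
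2. *$\mathcal N$ contains $\ell^6$ disjoint $k$-blocking sets of total size at most $2^\ell/5$.*

*Proof.* Put
$$u=\lceil\ell^{2/3}\rceil,\qquad h=\lceil\ell^{1/3}\rceil,\qquad w=\lceil2\tau\ell h/u\rceil,\qquad L=2\tau u+1,$$
$$c=\lceil24\tau\log\ell\rceil+1,\qquad m=\tau\ell-c,\qquad n=Lc\,\ell^2,\qquad n'=m+n.$$
Then $w=O(\ell^{2/3})$, $Lc=O(\lambda)$ and $n'=O(\ell^{8/3}\log\ell)$.

Let $\mathcal N$ be the set of nonzero elements of $\mathbb F_{2^\ell}$. Write $(e,e^3,\dots,e^{2\tau-1})$ as a binary vector of length $\tau\ell$. Let $\mathbf a_e$ be its first $m$ bits and $\mathbf b_e$ its last $c$ bits. By the BCH bound [10], any $2\tau$ of these vectors are linearly independent.

*Step 1: the set $X_0$.* Divide $[n]$ into $L$ *blocks*, and divide each block into $c$ *segments* of length $\ell^2$. Define $\mathbf U$ so that $\mathbf b\mathbf U$ is constantly $b_i$ on the $i$th segment of every block. Let $\mathcal D$ consist of the unions of at most $u$ blocks and at most $w$ further coordinates. Then
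$$|\mathcal D|\le(L+1)^u(n+1)^w=2^{O(\lambda)}.$$

Let $A$ consist of the vectors whose weight on every segment is less than $\ell^2/2-\tau w$. The weight of a uniform segment takes each value with probability at most $1/\ell$. So a uniform segment meets the condition with probability at least $1/2-(\tau w+1)/\ell\ge1/4$. Hence $A$ has density at least $4^{-Lc}$.

Take any $2\tau$ members of $\mathcal D$. Since $L>2\tau u$, their union meets some block in at most $2\tau w$ coordinates. If $\mathbf b\ne\mathbf 0$, then $\mathbf b\mathbf U$ is all-one on some segment of that block. Every element of $A-A$ has more than $2\tau w$ zeros on that segment. Thus $A$ avoids $(\mathbf U,\mathcal D)$. By Lemma 3, part 1 holds for $X_0=\{\mathbf 0\}\times A$ and all vectors of the form (3).

*Step 2: the pools.* We use Weil's bound [20, Thm. 5.38]: if $f$ is a polynomial over $\mathbb F_{2^\ell}$ of odd degree $d$, then
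$$\Big|\sum_{x\in\mathbb F_{2^\ell}}(-1)^{\operatorname{Tr}f(x)}\Big|\le(d-1)2^{\ell/2}.$$
For nonzero $\boldsymbol\xi\in\mathbb F_2^m$, we have $\boldsymbol\xi\cdot\mathbf a_e=\operatorname{Tr}f(e)$ for some $f$ of odd degree less than $2\tau$. So $|\sum_{e\in\mathcal N}(-1)^{\boldsymbol\xi\cdot\mathbf a_e}|\le2\tau2^{\ell/2}$.

Form $M=2\tau\ell^{10}$ disjoint pools at random. The elements of $\mathcal N$ are placed independently, each going to any given pool with probability $1/(8M)$ and to no pool with probability $7/8$. Fix a pool $P$ and any $\boldsymbol\xi$, including $\mathbf 0$. By Hoeffding's inequality, $\sum_{e\in P}(-1)^{\boldsymbol\xi\cdot\mathbf a_e}$ is within $\ell2^{\ell/2}$ of its mean, except with probability $2\exp(-2\ell^2)$. By a union bound, we can fix the pools so that each satisfies
$$N_0:=\frac{2^\ell}{16M}\le|P|\le\frac{2^\ell}{5M},\qquad \frac1{|P|}\Big|\sum_{e\in P}(-1)^{\boldsymbol\xi\cdot\mathbf a_e}\Big|\le\delta:=\ell^{12}2^{-\ell/2}\quad(\boldsymbol\xi\ne\mathbf 0). \tag{5}$$
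The choice of $c$ gives
$$\delta^{2\tau}\le2^{-m-1}. \tag{6}$$

Arrange the pools into $\ell^6$ *batches*. Each batch consists of $\ell^4$ *trials*, and each trial of $2\tau$ pools. Now choose the types uniformly from $\mathcal D$ and define $\mathbf g_e$ by (3).

Fix a linear map $H:\mathbb F_2^{n'}\to\mathbb F_2^k$ and a trial $P_1,\dots,P_{2\tau}$. We use the notation of Section III-B. In the next two steps we show that, with probability at least $1/2$, some $\mathbf z\in Z$ has $H(\mathbf g(\mathbf z))=\mathbf 0$.

*Step 3: covering $Y$.* Order the blocks by decreasing number of points of $Y$, and form $D_1,\dots,D_{2\tau}$ as follows.

- Put the first $h$ blocks into every $D_i$.
- Deal the next $2\tau(u-h)$ blocks to $D_1,\dots,D_{2\tau}$ in cyclic order.
- At most $2\tau h$ blocks remain. They contain at most $2\tau hv/L\le w$ points of $Y$. Put these points into every $D_i$.

Each $D_i$ belongs to $\mathcal D$, and together they cover $Y$.

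The first block dealt to $D_i$ contains at most $v/h$ points of $Y$. Each later one contains at most the average number in the $2\tau$ blocks just before it. So the blocks dealt to $D_i$ contain at most $v/h+v/(2\tau)$ points of $Y$ in total.

Suppose that $\mathbf z,\mathbf z'\in Z$ agree on exactly the pools indexed by $S\subset[2\tau]$. Then
$$\sigma=|S|,\qquad\gamma\le|S|\Big(\frac v{2\tau}+\frac vh\Big). \tag{7}$$
Indeed, if $S\neq[2\tau]$, every point counted by $\gamma$ lies in a block dealt to some $D_i$ with $i\in S$. If $S=[2\tau]$, then $\gamma=v$.

*Step 4: counting.* For $I\subset[2\tau]$, choose $e_i\in P_i$, $i\in I$, independently and uniformly. Expand the indicator of a coset of $\Sigma$ in the $2^\kappa$ characters indexed by $\Sigma^\perp$. By (5), the probability that $\sum_{i\in I}\mathbf a_{e_i}$ lies in a given coset differs from $2^{-\kappa}$ by at most $\delta^{|I|}$.

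For $I=[2\tau]$, this and (6) give
$$|Z|\ge2^{-\kappa-1}\prod_i|P_i|.$$
Also $\delta\le2^{-\kappa/(2\tau)}$, so for every $I$ the probability is at most $2\cdot2^{-\kappa|I|/(2\tau)}$. Take $I$ to be the complement of $S$. It follows that, for fixed $\mathbf z$, the fraction of $\mathbf z'\in Z$ agreeing with $\mathbf z$ on the pools indexed by $S$ is at most
$$4\big(2^{\kappa/(2\tau)}/N_0\big)^{|S|}.$$

Together with (4) and (7), and with $p=1/|\mathcal D|$, this gives
$$\mathbb E[p^{-\sigma}2^\gamma]\le1+4\sum_{S\ne\emptyset}\theta^{|S|},\qquad\theta=\frac{|\mathcal D|\,2^{k/(2\tau)+k/h}}{N_0}.$$
We have $\log\theta\le O(\lambda)-C_0\lambda/(2\tau)$, where the implied constant does not depend on $C_0$. For large enough $C_0$, therefore, $\theta\to0$. By Lemma 4, the trial succeeds with probability at least $1/2$.

*Step 5: all maps $H$.* Different trials are independent. So all the trials of a given batch fail for $H$ with probability at most $2^{-\ell^4}$. There are $\ell^6$ batches and $2^{kn'}=2^{o(\ell^4)}$ maps $H$. Hence, for some outcome, the union of the pools in each batch is $k$-blocking. The bound on the total size follows from (5). ∎

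### B. The Network

Take the objects given by Lemma 6. Let $B$ be the union of the $\ell^6$ blocking sets, and let $\bar B=\mathcal N\setminus B$. Order $B$ so that each blocking set is an interval. Put
$$\mu=3\tau\ell,\qquad R=8\tau\ell,\qquad J=[n']\times[R],\qquad r=|J|+|\bar B|.$$
For $j=(y,i)\in J$, let $B(j)$ be the set of $e\in B$ such that the $y$th coordinate of $\mathbf g_e$ is 1. The network has four parts.

1. For each $e\in B$ there is a *relay* $e$, with one edge from $s$.
2. For each $j\in J$ there is a *chain* $j$. It begins with a node called a *tap*, which has one edge from $s$. For each $e\in B(j)$ in increasing order, append an *adder* and a new tap. The adder has one edge from the previous tap and one from relay $e$. Its only outgoing edge goes to the new tap.
3. The main sink node $t_0$ has one edge from the last tap of each chain. It also has one edge from $s$ for each element of $\bar B$.
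4. There are $|J|+1$ auxiliary sink nodes. For $j\in J$, node $t_j$ has one edge from every tap of chain $j$. Node $t_*$ has one edge from every relay and one from the last tap of every chain. Each auxiliary sink node is given further edges from $s$ until it has exactly $r+\mu$ incoming edges.

Part 4 is possible because $|B|\le|\bar B|$.

The chains and the direct edges give $r$ edge-disjoint paths to $t_0$, which has $r$ incoming edges. Each auxiliary sink node has maximum flow $r+\mu$. For $t_j$, the path to each tap after the first passes through the corresponding relay. For $t_*$, one uses the relays and the chains. Hence $r$ is the smallest maximum flow.

Since $|J|\le8\tau\ell^4$, the network has the size stated in Theorem 5, and $\log r=\ell+O(1)$.

### C. Proof of Part 1 of Theorem 5

Errors on the $r$ edges entering $t_0$ change only the corresponding received bits. So for any $\tau$-error-correcting code, the Hamming balls of radius $\tau$ around the error-free received words are disjoint in $\mathbb F_2^r$. This gives the lower bound $\tau\log r-O(1)$.

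For the construction, let every node other than $s$ send the sum of its inputs on all its outgoing edges.

*The main sink node.* Write a vector received at $t_0$ as $\mathbf v=(\mathbf x,\mathbf p)\in\mathbb F_2^J\times\mathbb F_2^{\bar B}$. Let $\mathrm{rep}:\mathbb F_2^{n'}\to\mathbb F_2^J$ repeat each coordinate $R$ times. A single error changes $\mathbf v$ by:

- $(\mathrm{rep}(\mathbf g_e),\mathbf 0)$, if it is on the edge entering relay $e$;
- a unit vector on $\bar B$, if it is on an edge from $s$ to $t_0$;
- a unit vector on $J$, or zero, in all other cases.

Since $R>2\tau$, no vector of weight between $1$ and $2\tau$ lies in the image of $\mathrm{rep}$. There are at most $(|J|+1)^{2\tau}$ such vectors. A random choice therefore gives a linear map $\Gamma:\mathbb F_2^J\to\mathbb F_2^{c'}$, with $c'=O(\log\ell)$, that vanishes on the image of $\mathrm{rep}$ and on none of these vectors.

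Let $\mathbf x^{(1)}$ be the restriction of $\mathbf x$ to $[n']\times\{1\}$, and define
$$\Psi(\mathbf x,\mathbf p)=\Big(\mathbf x^{(1)}+\sum_{e\in\bar B}p_e\mathbf g_e,\ \ \Gamma(\mathbf x)\Big).$$
By averaging, some translate of $X_0\times\{\mathbf 0\}$ has a preimage $X$ under $\Psi$ with
$$|X|\ge2^{r-\tau\ell-O(\lambda)}.$$

Suppose that the difference of two elements of $X$ lies in $\Phi_{t_0}(2\tau)$. By the list above, it has the form
$$\Big(\mathrm{rep}\Big(\sum_{e\in B}z_e\mathbf g_e\Big)+\mathbf d,\ \ (z_e)_{e\in\bar B}\Big),\qquad w_H(\mathbf z)+w_H(\mathbf d)\le2\tau.$$
Its image under $\Psi$ lies in $(X_0-X_0)\times\{\mathbf 0\}$. The second component gives $\Gamma(\mathbf d)=\mathbf 0$, so $\mathbf d=\mathbf 0$. The first then gives $\mathbf g(\mathbf z)\in X_0-X_0$, so $\mathbf z=\mathbf 0$ by Lemma 6. Thus the two elements are equal.

*The auxiliary sink nodes.* We define a linear encoder $\Lambda:\mathbb F_2^r\to\mathbb F_2^{n_s}$. Given $\mathbf v=(\mathbf x,\mathbf p)$, the source sends:

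- $\mathbf p$ on its edges to $t_0$;
- independent, uniformly random linear functionals of $\mathbf v$ on its edges to the relays and to the auxiliary sink nodes;
- $x_j$ plus the symbols sent to the relays in $B(j)$, on its edge to chain $j$.

The last tap of chain $j$ then receives $x_j$, so $\Lambda(\mathbf v)\mathbf F_{s,t_0}=\mathbf v$.

Let $t$ be an auxiliary sink node. After a fixed invertible linear transformation, its error-free input consists of $i$ distinct coordinates of $\mathbf v$ and $r+\mu-i$ distinct random functionals. For $t_*$ we have $i=|J|$. For $t_j$ we have $i=1$, using the last tap and the differences of consecutive taps.

Fix an element of $\Phi_t(2\tau)$ and apply the same transformation. At most $2^{r-i}$ nonzero $\mathbf v$ match it on the first $i$ coordinates. Each of them matches the other coordinates with probability $2^{-(r+\mu-i)}$. So the probability that $\Lambda(\mathbf v)\mathbf F_{s,t}\in\Phi_t(2\tau)$ for some nonzero $\mathbf v$ and some auxiliary $t$ is at most
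$$|\mathcal T|(|\mathcal E|+1)^{2\tau}2^{-\mu}=2^{-\tau\ell+O(\log\ell)}<1.$$
Fix $\Lambda$ for which this does not happen. Then $\mathcal C=\Lambda(X)$ satisfies (1) at every sink node. Its redundancy is at most $\tau\log r+O(\lambda)$. ∎

### D. Proof of Part 2 of Theorem 5

For the kernels just used, every $\mathbf F_{s,t}$ is injective on the image of $\Lambda$, so $r_t\ge r$. Inequality (2) gives a linear codebook of redundancy at most
$$\log\big(|\mathcal T|(|\mathcal E|+1)^{2\tau}\big)=2\tau\log r+O(\log\ell).$$

Now take arbitrary binary linear kernels. Suppose that a linear codebook $\mathcal C$ of dimension $\omega\ge r-k$ is $\tau$-error-correcting. We derive a contradiction, which proves the remaining claim because $k=2\tau\log r-O(\lambda)$.

Consider the adder for $e$ in chain $j$. When the chain and its incoming edges from the relays have no errors, the symbol entering the next tap is
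$$\alpha\cdot(\text{symbol entering the previous tap})+\beta\cdot(\text{symbol entering relay }e).$$
Here $\alpha,\beta\in\mathbb F_2$ are products of kernels and depend on the adder. Let $\varepsilon_j$ be the kernel on the edge from the last tap of chain $j$ to $t_0$.

Every sink node determines the codeword from its error-free input. This has three consequences.

- **(a) Each chain has at most $\mu+k$ adders with $\beta=0$.** The input of $t_j$ is a function of $r+\mu$ bits, namely those entering the taps of chain $j$ and those on its direct edges. Each adder with $\beta=0$ makes one of these bits a function of the preceding one. At least $\omega\ge r-k$ bits must remain.
- **(b) At most $\mu+k$ chains have an adder with $\alpha=0$.** In such a chain, the symbol entering the last tap is a function of the symbols entering the relays. Apply the same count at $t_*$.
- **(c) At most $k$ chains have $\varepsilon_j=0$.** Apply the count at $t_0$.

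Call chain $j$ *intact* if $\varepsilon_j=1$ and all its adders have $\alpha=1$. Since $R>\mu+2k$, for each $y\in[n']$ some chain $(y,i)$ is intact.

*Mark* $e\in B$ if, in some chain, its adder has $\beta=0$ or is the last adder of that chain with $\alpha=0$. By (a), the number of marked elements is at most
$$|J|(\mu+k+1)=O(\ell^5)<\ell^6.$$
So one of the blocking sets, say $B'$, contains no marked element.

Put $\chi_j=1$ if $\varepsilon_j=1$ and every adder of chain $j$ belonging to an element after the interval $B'$ has $\alpha=1$. Otherwise put $\chi_j=0$.

For $e\in B'\cap B(j)$, an error on the edge entering relay $e$ reaches $t_0$ through chain $j$ with coefficient $\chi_j$. Indeed, its adder has $\beta=1$. Moreover, the last adder of the chain with $\alpha=0$, if there is one, belongs to an element before or after all of $B'$.

For every $e\in B'$, therefore, this error changes the input of $t_0$ by $\iota(\mathbf g_e)$. Here $\iota:\mathbb F_2^{n'}\to\mathbb F_2^r$ is the linear map with
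$$\iota(\mathbf x)_{(y,i)}=\chi_{(y,i)}\,x_y$$
and with zero entries on $\bar B$. Intact chains have $\chi_j=1$, so $\iota$ is injective.

The subspace $W=\mathcal C\mathbf F_{s,t_0}$ has dimension $\omega\ge r-k$. So it is the kernel of a linear map $H_0:\mathbb F_2^r\to\mathbb F_2^k$. Apply Definition 2 to $B'$ and $H_0\circ\iota$. We obtain $\mathbf z$ supported in $B'$ with $1\le w_H(\mathbf z)\le2\tau$ and
$$\iota(\mathbf g(\mathbf z))\in W\cap\Phi_{t_0}(2\tau).$$
This vector is nonzero, because $\mathbf g(\mathbf z)\ne\mathbf 0$ and $\iota$ is injective. This contradicts (1). ∎

**Remark:** Delete the auxiliary sink nodes and fix the kernels of Section IV-C. Then every chain is intact and no element is marked, so both parts of the proof still apply. This gives a single-sink example, with given kernels, in which the refined Hamming bound and the Varshamov bound are both tight to first order in the redundancy.

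## V. Large Fields and the Singleton Bound

We now let $\tau$ grow in proportion to the maximum flow. In this section the kernels are given.

**Theorem 7.** *For every $0<\epsilon<1$ there is a constant $C$ such that the following holds for every integer $\tau\ge C$ and every prime power $q\ge\tau^C$. There is a single-sink network with maximum flow $r\le C\tau$ and $q+r$ edges, together with a set of kernels over $\mathbb F_q$ with $r_t=|\mathrm I(t)|=r$, for which:*

1. *some $\tau$-error-correcting codebook has redundancy at most $(2+\epsilon)\tau$;*
2. *every linear $\tau$-error-correcting codebook has redundancy greater than $(4-\epsilon)\tau$.*

**Remark:** The refined Singleton bound requires redundancy at least $2\tau$. In the network below, $|\Phi_t(2\tau)|\le q^{4\tau}$, so the Varshamov bound gives a linear codebook with redundancy at most $4\tau$. Thus both parts are sharp up to $\epsilon\tau$. Since $r\le C\tau$, the two rates $\log_q|\mathcal C|/r$ differ by a positive constant.

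*Proof.* We take $C$ sufficiently large in terms of $\epsilon$. Put
$$L=\lceil8/\epsilon\rceil,\qquad m=2\tau-1,\qquad c=1,\qquad n=(10L+1)\tau,\qquad k=\lfloor(4-\epsilon)\tau\rfloor.$$
Let $\mathcal N=\mathbb F$, $\mathbf a_e=(1,e,\dots,e^{2\tau-2})$ and $\mathbf b_e=e^{2\tau-1}$. Any $2\tau$ of the vectors $(\mathbf a_e,\mathbf b_e)$ are linearly independent, and so are any $m$ of the $\mathbf a_e$. Let $\mathcal D$ consist of the subsets of $[n]$ of size at most $5L$.

*Step 1: the set $X_0$.* Let $\eta=\epsilon/(20L+2)$. There is a set $A_0\subset\mathbb F$ with
$$|A_0|\ge q^{1-\eta}/2,\qquad|A_0-A_0|\le2q^{1-\eta}.$$
To obtain it, let $p_0$ be the characteristic and let $p_0^i\le q^{1-\eta}<p_0^{i+1}$. Take an $i$-dimensional subspace over the prime field, and add an interval of $\lfloor q^{1-\eta}/p_0^i\rfloor$ elements in one further direction.

Choose the row vector $\mathbf U\in\mathbb F^n$ uniformly. The probability that some nonzero multiple of $\mathbf U$ has at least $\tau$ entries in $A_0-A_0$ is at most
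$$q\,2^n(2q^{-\eta})^\tau<1.$$
Fix $\mathbf U$ for which this does not happen. Any $2\tau$ members of $\mathcal D$ leave at least $\tau$ coordinates uncovered, so $A=A_0^n$ avoids $(\mathbf U,\mathcal D)$. The set $X_0=\{\mathbf 0\}\times A$ has density at least
$$q^{-m-\eta n}2^{-n}\ge q^{-(2+\epsilon)\tau}.$$

*Step 2: the pools.* Let $K=\lceil k(m+n)\log q\rceil+1$. For each of $K$ trials, each $i\in[2\tau]$ and each $D\in\mathcal D$, reserve a separate pool of
$$N_0=\lfloor q/(2\tau K|\mathcal D|)\rfloor$$
elements, and give all its elements the type $D$. The remaining elements get the empty type. Define $\mathbf g_e$ by (3).

We have $K|\mathcal D|\le\tau^{C'}\log q$, where $C'$ depends only on $\epsilon$. For large $C$, therefore,
$$q/N_0\le q^{\epsilon/16},\qquad 1\le\zeta:=4\tau^2q/N_0\le q. \tag{8}$$

Fix a linear map $H:\mathbb F^{m+n}\to\mathbb F^k$ and a trial, and use the notation of Section III-B. Divide $[2\tau]$ into *groups*, each of size at least $L$ and less than $2L$. Partition $Y$ among the groups so that a group of size $L'$ receives at most $\lceil L'v/(2\tau)\rceil\le5L$ points. Let $D_i$ be the share of the group containing $i$. Let $P_i$ be the pool of this trial with index $i$ and type $D_i$. Then Lemma 4 applies with $p=1$.

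*Step 3: the size of $Z$.* Fix one element in each pool. The corresponding $2\tau$ vectors $\mathbf a_e$ span $\mathbb F^m$, and they satisfy a linear relation with no zero coefficient. So the solutions of $\mathbf a(\mathbf z)\in\Sigma$ on this support form a space of dimension $2\tau-\kappa$ on which no coordinate vanishes identically. At most a fraction $2\tau/q\le1/2$ of these solutions have a zero entry. Hence
$$|Z|\ge\tfrac12(N_0q)^{2\tau}q^{-\kappa}. \tag{9}$$

*Step 4: overlaps.* Fix $\mathbf z\in Z$ and a nonempty set $S$ of groups. Let these groups contain $f$ indices in total, and put $f'=2\tau-f$. Choose one element independently and uniformly from each of the other $f'$ pools. Let $\varrho$ be the rank of their vectors $\mathbf a_e$ in $\mathbb F^m/\Sigma$. The number of $\mathbf z'\in Z$ that are proportional to $\mathbf z$ on each group of $S$ is at most
$$q^{|S|}(N_0q)^{f'}\,\mathbb E[q^{-\varrho}]. \tag{10}$$

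Any $2\tau$ of the $\mathbf a_e$ span $\mathbb F^m$, so $\varrho=\kappa-i$ for some $0\le i\le f$. Expose the $f'$ elements one at a time. A hyperplane of $\mathbb F^m$ contains fewer than $2\tau$ of the $\mathbf a_e$. So while the rank is below $\kappa$, each step fails to increase it with conditional probability at most $2\tau/N_0$.

For $i\ge1$, the event $\varrho=\kappa-i$ requires $j=f'-\kappa+i\ge0$ such failures. Its probability is at most
$$\binom{f'}{j}\Big(\frac{2\tau}{N_0}\Big)^j\le\Big(\frac\zeta q\Big)^j.$$
So it contributes at most $q^{-f'}\zeta^j$ to $\mathbb E[q^{-\varrho}]$. If $f'\le\kappa$, then $j\le f$, and this is at most $q^{-f'}\zeta^f$. If $f'>\kappa$, it equals $q^{-\kappa}(\zeta/q)^{f'-\kappa}\zeta^i$, which is at most $q^{-\kappa}\zeta^f$ by (8). The case $i=0$ contributes at most $q^{-\kappa}$. Since $\min(f',\kappa)\ge\kappa f'/(2\tau)$, we obtain
$$\mathbb E[q^{-\varrho}]\le(f+1)\,\zeta^fq^{-\kappa f'/(2\tau)}. \tag{11}$$

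By (9)–(11), the fraction of $\mathbf z'\in Z$ that are proportional to $\mathbf z$ on each group of $S$ is at most
$$2(f+1)\,q^{|S|}\Big(\frac{\zeta q^{\kappa/(2\tau)}}{N_0q}\Big)^f.$$
If $S$ is exactly the set of groups on which $\mathbf z$ and $\mathbf z'$ are proportional, then $\gamma\le fv/(2\tau)+|S|$. Also $|S|\le f/L$ and $2(f+1)\le4^f$. By (4), the set $S$ therefore contributes at most $\theta^f$ to $\mathbb E[q^\gamma]$, where
$$\theta=\frac{4\zeta\,q^{2/L+k/(2\tau)}}{N_0q}\le16\tau^2\Big(\frac q{N_0}\Big)^2q^{-\epsilon/4}\le16\tau^2q^{-\epsilon/8}\le\frac1{4\tau}.$$
The empty set of groups contributes at most 1. Thus
$$\mathbb E[q^\gamma]\le(1+\theta)^{2\tau}<2.$$

By Lemma 4, each trial fails for $H$ with probability at most $1/2$. The $K$ trials are independent, and there are $q^{k(m+n)}<2^K$ maps $H$. We can therefore fix the vectors $\mathbf g_e$ so that $\mathcal N$ is $k$-blocking.

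*Step 5: the network.* Let $G$ be the span of the $\mathbf g_e$, and let $r=\dim G\le(10L+3)\tau$. Choose a basis of $G$ from among the $\mathbf g_e$. Join $s$ to a middle node by $q$ edges indexed by $\mathcal N$, and join the middle node to $t$ by $r$ edges. On receiving $(y_e)$, the middle node sends the coordinates of $\sum_ey_e\mathbf g_e$ in the chosen basis.

Identify the vectors received at $t$ with elements of $G$. Then $r_t=r$, and a single error on any edge adds a multiple of some $\mathbf g_e$. So
$$\Phi_t(2\tau)=\{\mathbf g(\mathbf z):w_H(\mathbf z)\le2\tau\}.$$

By averaging, some translate of $X_0$ meets $G$ in at least $q^{r-(2+\epsilon)\tau}$ points. Choose one source word producing each of these points. By Lemma 3, the resulting codebook satisfies (1). This proves part 1.

Suppose that a linear $\tau$-error-correcting codebook has redundancy at most $k$. Its image $W\subset G$ has codimension at most $k$, so $W=G\cap\ker H$ for some linear map $H:\mathbb F^{m+n}\to\mathbb F^k$. Since $\mathcal N$ is $k$-blocking, $W$ contains a vector $\mathbf g(\mathbf z)$ with $1\le w_H(\mathbf z)\le2\tau$. This vector is nonzero by Lemma 3, which contradicts (1). This proves part 2. ∎

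## VI. Concluding Remarks

For binary codes correcting a fixed number of errors, we have shown that the Hamming bound and the Varshamov bound can be tight to first order on the same network, the former for general codebooks and the latter for linear ones. The factor two between them persists when the linear kernels are optimized. For given kernels over large fields, nearly the same factor separates the Singleton bound from the best linear codebook. Any general method that improves the leading term of the Varshamov bound in these settings must therefore leave the class of linear codebooks.

Several questions remain. Theorem 5 concerns scalar codes and one use of the network, and we have not treated vector linear codes or a growing number of binary errors. Theorem 7 does need the kernels to be given, since routing with a Reed–Solomon code meets the Singleton bound on that network. It would be interesting to know whether additional sink nodes can remove this restriction. Finally, both constructions are probabilistic, and explicit examples would be of interest.
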